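# Global Max-Min Fairness with a Small Capacity Margin, by Leaky Waterfilling

Claude

*Autonomous unpublished manuscript*

When commodities may split their traffic among several paths, max-min fair flows are computed by linear programming. Danna et al. showed that natural waterfilling dynamics guarantee only a local relaxation, upward max-min fairness. They asked for a combinatorial algorithm that finds or approximates a globally max-min fair flow. We give such an algorithm, at the cost of giving up at most an $\epsilon$ fraction of the capacity of each edge.

The algorithm, *Leaky Waterfill*, repeatedly lets a little of the flow leak out and refills the network along cheap paths. With a number of shortest path computations polynomial in the input size and $1/\epsilon$, it finds a flow that is exactly max-min fair for the slightly reduced capacities. Suppose further that the paths are listed explicitly, that values within a factor $1+\epsilon$ count as tied, and that relative gains of at most $\delta$ are ignored. Then, for fixed $\epsilon$, polylogarithmically many synchronous distributed rounds and nearly linear work suffice, and the dependence on $1/\delta$ is polylogarithmic as well.

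We also show that approximating the fair values of the unreduced network within a constant factor is as hard as high-accuracy multicommodity flow, and that the exact guarantee requires linearly many distributed rounds.

Additional Key Words and Phrases: Max-min fairness, multicommodity flow, waterfilling, distributed algorithms, backward error

## 1. INTRODUCTION

An allocation of bandwidth is max-min fair if no commodity can gain unless some commodity that has no more than it loses. When each commodity has one path, the Waterfill algorithm finds this allocation. It raises all rates together and freezes a commodity when one of its edges fills up.

Traffic engineering systems give each commodity several paths. A commodity may then gain because others move out of its way, and the necessary rerouting may involve the whole network. A flow that is fair against all such reroutings is called *Global Max-Min Fair* (GMMF). The standard way to find one is to solve a sequence of linear programs [Nace and Pióro 2008].

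Danna et al. [2017] studied what waterfilling can achieve in this setting. They proved that a family of local dynamics, and their Iterative Exhaustive Waterfill algorithm, converge to an *Upward Max-Min Fair* (UMMF) flow. Such a flow is fair only as long as the smaller commodities keep their routes, and its throughput can be below that of a GMMF flow by a factor linear in the number of nodes. They left the global problem open. We divide it into two questions.

(1) Can a combinatorial algorithm find or approximate a GMMF flow in polynomial time?

(2) Can this be done quickly by a distributed algorithm?

We use "combinatorial" as in the literature on multicommodity flow [Garg and Könemann 2007]. The algorithm adds flow along paths, scales flows, and updates edge prices. It calls no linear programming solver and solves no linear systems.

The usual algorithms of this kind make a relative error $\epsilon$ in an aggregate objective, and max-min fairness does not tolerate such errors. If many small commodities misroute an $\epsilon$ fraction of their traffic, they may take most of the bandwidth that a larger commodity deserves. We give positive answers to both questions by moving the error into the capacities. The routing becomes optimal to exponentially high precision, while the load of a bottleneck edge is controlled only to within a factor $1-\epsilon$.

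### 1.1. Our Contribution

The network has $m$ edges with integer capacities $c_e\in[1,U]$. There are $k$ commodities, and commodity $i$ may use the paths in a set $P_i$.

*1.1.1. Exact Fairness with a Capacity Margin.* Our main result is the following.

THEOREM 1.1. *For every $0<\epsilon\le 1/2$, a deterministic combinatorial algorithm finds capacities $\hat c$ with $(1-\epsilon)c\le\hat c\le c$, and a flow that is GMMF for $\hat c$. It accesses each $P_i$ only by requesting a shortest path under nonnegative edge lengths. It makes $k^2(m+k)^3\epsilon^{-4}\log^{O(1)}(mkU/\epsilon)$ requests, and otherwise runs in time polynomial in $m$, $k$, $\log U$ and $1/\epsilon$.*

In particular, $P_i$ may consist of all simple paths between two nodes. The capacities $\hat c$ are chosen by the algorithm.

*1.1.2. A Fast Distributed Algorithm.* Informally, a flow is $(\epsilon,\delta)$-GMMF if the following holds for some capacities between $(1-\epsilon)c$ and $c$. Any rerouting that increases a commodity by more than a $\delta$ fraction must decrease a commodity that is at most $1+\epsilon$ times as large. Unlike UMMF, this notion allows all commodities to be rerouted, and its values converge to the GMMF values as $\epsilon,\delta\to0$ (Section 2).

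THEOREM 1.2. *Let $0<\epsilon,\delta\le1/2$. Suppose that the paths are listed explicitly and have $N$ edges in total, and let $L=\log(NU/(\epsilon\delta))$. Leaky Waterfill finds an $(\epsilon,\delta)$-GMMF flow in $O(L^{11}/\epsilon^7)$ synchronous distributed rounds. It performs $O(NL^7/\epsilon^5)$ arithmetic operations, on numbers of $(L/\epsilon)^{O(1)}$ bits. If the paths are instead given by shortest path requests, a sequential version makes $(m+k)\epsilon^{-4}\log^{O(1)}(mkU/(\epsilon\delta))$ requests.*

We have not optimized the exponents. We do not claim that the algorithm of Theorem 1.1 is faster than interior point methods.

*1.1.3. High Accuracy for Nonnegative Linear Programs.* Both results rest on Theorem 3.1. It applies to a linear program in standard form with nonnegative data and a known feasible point. It reduces the duality gap by a factor $\zeta$ in a number of rounds that is polylogarithmic in $1/\zeta$ and in the dimensions. In exchange, each right-hand side may move by a fixed small fraction. No width or condition number enters the bound.

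*1.1.4. Lower Bounds.* The values that we compute need not be close, one by one, to the GMMF values for the original capacities. Theorem 5.1 shows that estimating even one such value within a constant factor is as hard as solving multicommodity flow to high accuracy. Theorem 5.2 shows that a deterministic distributed algorithm needs $\Omega(m)$ rounds for the guarantee of Theorem 1.1 and $\Omega(1/\epsilon)$ rounds for that of Theorem 1.2, when $\epsilon,\delta\le 1/20$.

### 1.2. Related Work

Hong et al. [2013] reduce the number of linear programs by grouping rates into geometric bins. Namyar et al. [2024] merge these programs into one, whose objective gives geometrically decreasing weights to the bins. The cost function of Section 4 is essentially theirs. Their guarantee requires solving this program, and the waterfilling algorithm that they also propose has no worst-case guarantee. The combinatorial algorithm of Allalouf and Shavitt [2008] approximates a weaker, local notion of fairness.

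Marašević et al. [2016] and Diakonikolas et al. [2020] solve $\alpha$-fair packing problems in polylogarithmically many rounds. They bound the relative error in total utility, which for large $\alpha$ is dominated by the smallest commodities. Cho and Goel [2006] obtain a distributed logarithmic approximation for a broad class of symmetric concave objectives simultaneously. Hartman et al. [2024] ask for a sorted vector that is lexicographically at least $1-\epsilon$ times the optimal one. This holds as soon as the smallest value exceeds $1-\epsilon$ times its optimum. Bothra et al. [2026] apply the alternating direction method of multipliers to $\alpha$-fair objectives with increasing $\alpha$. Abernethy et al. [2024] prove that multiplicative weights converge asymptotically to the lexicographic maximum of a polytope. They and Diana et al. [2021] exhibit the sensitivity that Theorem 5.1 turns into a reduction. We know of no earlier combinatorial algorithm with a polynomial bound that protects every commodity against arbitrary rerouting.

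Our filling steps follow Luby and Nisan [1993], Young [2001, 2014], and Garg and Könemann [2007]. The price update is a form of the method of multipliers [Bertsekas 1982]. Its weight changes geometrically, as in cost scaling [Goldberg and Tarjan 1990] and gradual regularization [Allen-Zhu 2018]. The new ingredient is to let the flow leak at exactly the rate at which this weight decays, which makes the first-order changes in a potential cancel.

Known linear convergence rates of first-order methods for linear programming depend on a Hoffman constant or a circuit imbalance [Applegate et al. 2023; Cole et al. 2023], and these can be exponential. Perturbing the right-hand side was used for the simplex method by Kelner and Spielman [2006]. In the dual it corresponds to seeking a nearly stationary point of a nonsmooth convex function. The bounds of Davis and Drusvyatskiy [2018] and Kornowski and Shamir [2022] for such problems are polynomial in the inverse accuracy.

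## 2. APPROXIMATE GLOBAL MAX-MIN FAIR FLOW

Each $P_i$ is a nonempty set of simple paths, each with at least one edge. Paths of different commodities are regarded as distinct. When the paths are listed, we discard unused edges, so $m,k\le N$.

A flow $F$ assigns an amount $f(p)\ge0$ to each path. The value of commodity $i$ is $v_i(F)=\sum_{p\in P_i}f(p)$, and the load of edge $e$ is $\ell_e(F)=\sum_{p\ni e}f(p)$. The flow is *feasible for* capacities $c'$ if $\ell_e(F)\le c'_e$ for every $e$.

Let $F$ be feasible for $c'$. An *$(\epsilon,\delta)$-improvement* of $F$ under $c'$ consists of a commodity $i$ and a flow $F'$, feasible for $c'$, such that

$$v_i(F')>(1+\delta)v_i(F),\qquad v_j(F')\ge v_j(F)\ \text{ whenever }\ v_j(F)\le(1+\epsilon)v_i(F).$$

The flow $F$ is *GMMF for $c'$* if it has no $(0,0)$-improvement under $c'$. The feasible value vectors form a compact convex set. Hence GMMF flows exist, all have the same values, and are exactly the flows whose sorted value vector is lexicographically largest [Radunović and Le Boudec 2007].

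*Definition 2.1.* A flow is *$(\epsilon,\delta)$-GMMF* if, for some $c'$ with $(1-\epsilon)c\le c'\le c$, it is feasible for $c'$ and has no $(\epsilon,\delta)$-improvement under $c'$.

CLAIM 2.2. *Fix a network, and let $F^s$ be $(\epsilon_s,\delta_s)$-GMMF, where $\epsilon_s,\delta_s\to0$. Then the values of $F^s$ converge to the GMMF values for $c$.*

PROOF. By compactness we may assume that $F^s$ converges to a flow $F$, and it suffices to show that $F$ is GMMF. Let $c^s\to c$ be the capacities associated with $F^s$. Suppose that $(i,F')$ is a $(0,0)$-improvement of $F$.

For large $s$ we have $F^s\ge F/2$ on every path and $c^s-\ell(F^s)\ge(c-\ell(F))/2$ on every edge. Hence $F^s+(F'-F)/2$ is a flow that is feasible for $c^s$. Compared with $F^s$, it increases commodity $i$ by a fixed positive amount, and it decreases only commodities $j$ with $v_j(F)>v_i(F)$. For large $s$ it is therefore an $(\epsilon_s,\delta_s)$-improvement, a contradiction. $\square$

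In the distributed model there is an agent for each commodity and each edge. In one synchronous round, commodities send messages to the edges on their paths and receive replies. All agents know $m,k,N,U,\epsilon$ and $\delta$. There is no other communication.

## 3. THE LEAKY WATERFILL DYNAMIC

### 3.1. Overview

We describe the dynamic for a general program

$$\min\{g\cdot x : Ax=b,\ x\ge0\}.$$

Here $A$ is a nonnegative $M\times n$ matrix with no zero column, $b>0$, and $g\ge0$. We are given a feasible point $x^0$ and a number $\Gamma>0$ with $g\cdot x^0\le\Gamma$.

A vector of *prices* $y\in\mathbb R^M$ defines *reduced costs* $r=g+A^\top y$. Suppose that $r\ge0$. Then every $x'\ge0$ with $Ax'=Ax$ satisfies $g\cdot x-g\cdot x'=r\cdot x-r\cdot x'\le r\cdot x$. Thus the *gap* $r\cdot x$ bounds how far $x$ is from optimal for its own right-hand side $Ax$.

The dynamic measures the gap in a unit $\mu$ that shrinks by a factor $1-\eta$ in each iteration. Its potential is the gap in this unit plus a penalty for the deviation of $Ax$ from $b$. We show that the relative growth of the potential in an iteration is quadratic in $\eta$. So for small $\eta$ the unit becomes exponentially small before the potential doubles.

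### 3.2. Definitions

Fix $\sigma,\zeta\in(0,1/2]$, where $\sigma$ is a power of two. Scale each row $a$ by a power of two so that $1\le b_a<2$. This only changes the units of the prices. Let

$$T=\lceil\ln(4M/\zeta)\rceil,\qquad q=\lceil\log_4(4M)\rceil,\qquad \beta=4q/\sigma .$$

Let $\eta$ be the largest power of two that is at most $1/(64\beta^2T)$, and let $S=T/\eta$. Thus $S=O(T^2\log^2(2M)/\sigma^2)$.

The *penalty* is the convex function $H(u)=1+(2u/\sigma)^{2q}$. Since $|z|^j\le1+z^{2q}$ for $0\le j\le 2q$, we have $|H'|\le\beta H$ and $H''\le\beta^2H$. Consequently, for all $u$ and $w$,

$$H''(w)\le\beta^2e^{\beta|w-u|}H(u). \tag{1}$$

A state is a triple $(x,y,\mu)$ with $x\ge0$ and $\mu>0$. The *deviation* of row $a$ is $u_a=(Ax)_a-b_a$, and its *toll* is $\pi_a=H'(u_a+4\eta)$. Tolls may be negative. Variable $j$ is *cheap* if

$$r_j+\mu(A^\top\pi)_j<0 .$$

A *pour* increases some cheap variables in such a way that no row sum $(Ax)_a$ rises by more than $4\eta$.

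**Leaky Waterfill.** Start with $x=x^0$, $y=0$ and $\mu=\Gamma$. Repeat the following $S$ times.

(1) *Fill.* Perform pours until no variable is cheap.

(2) *Leak.* Using the current tolls, set $y\leftarrow y+\eta\mu\pi$. Then set $x\leftarrow(1-\eta)x$ and $\mu\leftarrow(1-\eta)\mu$.

Section 3.4 gives two ways to choose the pours, and shows that both make each Fill end.

### 3.3. The Gap Decreases Geometrically

THEOREM 3.1. *However the pours are chosen, $r\ge0$ and $|(Ax)_a-b_a|\le\sigma b_a$ hold for all rows at all times. After $S$ iterations, $r\cdot x\le\zeta\Gamma$.*

PROOF. Define

$$\Phi=\frac{r\cdot x}{\mu}+\sum_aH(u_a).$$

We prove by induction on the operations that, when $s\le S$ leaks have been performed,

$$r\ge0\qquad\text{and}\qquad\Phi\le2M(1+42\eta^2\beta^2)^s. \tag{2}$$

Initially $r=g$ and $\Phi\le1+M$, so (2) holds.

We first record what (2) implies. Since $42\eta^2\beta^2S\le42/64<\ln2$, it gives $\Phi\le4M\le4^q$. As $r\cdot x\ge0$, each $H(u_a)$ is at most $4^q$. Hence $|u_a|\le\sigma\le\sigma b_a$ and $(Ax)_a\le3$.

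Consider a pour that adds $\Delta\ge0$ to $x$. By convexity, $H(u_a)$ changes by at most $(A\Delta)_aH'(u_a+4\eta)$. So the change in $\Phi$ is at most

$$\sum_j\Delta_j\Big(\frac{r_j}{\mu}+(A^\top\pi)_j\Big)\le0,$$

because only cheap variables increase. The vector $r$ does not change.

Now consider a leak, and mark the new quantities with a tilde. No variable is cheap, so

$$\tilde r=r+\eta\mu A^\top\pi=(1-\eta)r+\eta\,(r+\mu A^\top\pi)\ge0 .$$

Since $x$ and $\mu$ shrink by the same factor,

$$\frac{\tilde r\cdot\tilde x}{\tilde\mu}=\frac{r\cdot x}{\mu}+\eta\sum_a(Ax)_a\,\pi_a. \tag{3}$$

By the mean value theorem, for some $w_a\in[u_a-3\eta,u_a]$,

$$H(\tilde u_a)=H(u_a)-\eta\,(Ax)_a\,H'(w_a). \tag{4}$$

We add (3) and (4) over all rows and apply (1) on the interval $[w_a,u_a+4\eta]$. This gives

$$\tilde\Phi-\Phi=\eta\sum_a(Ax)_a\big(H'(u_a+4\eta)-H'(w_a)\big)\le 3\eta\cdot7\eta\cdot\beta^2e^{4\beta\eta}\sum_aH(u_a)\le42\eta^2\beta^2\Phi .$$

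This proves (2). At the end, $r\cdot x\le\mu\Phi\le\Gamma e^{-T}\cdot4M\le\zeta\Gamma$. $\square$

### 3.4. Implementation

During a Fill, $r$ and $\mu$ are fixed and the tolls only increase. Since $A\ge0$, a variable that is not cheap remains so until the next leak. Let $A_j=\max_aA_{aj}$, and let $Z$ be the number of nonzero entries of $A$.

A *parallel pour* adds $\eta(x_j+\xi_j)$ to every cheap variable $j$, where $\xi_j$ is the power of two with $1/2<n\xi_jA_j\le1$. Here $n$ may be replaced by any known upper bound on it. A *single pour* adds $\eta\xi'_j$ to one cheap variable $j$, where $\xi'_j$ is the power of two with $1/2<\xi'_jA_j\le1$.

LEMMA 3.2. *With parallel pours, the dynamic takes $O(T^3\log^4(2M)\log(2n)/\sigma^4)$ rounds of communication between variables and their rows, and $O(ZT(T+\log n)\log^2(2M)/\sigma^2)$ arithmetic operations. With single pours, it performs $O(MS)$ pours.*

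PROOF. A parallel pour raises a row sum by at most $\eta(3+1)$, so it is a valid pour. It multiplies $x_j+\xi_j$ by $1+\eta$ for each cheap $j$. This quantity always lies in $[\xi_j,7n\xi_j]$, because $x_j\le3/A_j$. A variable that is still cheap has taken part in every pour of the current Fill. Hence every Fill ends within $G=\lceil2\ln(7n)/\eta\rceil$ pours.

We reserve $G$ rounds for each Fill, so no termination detection is needed. The total number of rounds is $O(SG)$.

A leak multiplies $x_j+\xi_j$ by at least $1-\eta$, so each variable takes part in $O(S+G)$ pours overall. We examine all variables at the start of a Fill. After a pour we examine only the variables that took part in it, and their rows. The total work is $O(Z(S+G))$. Substituting the parameters gives the stated bounds.

A single pour raises every row sum by at most $\eta$, and raises $\sum_a(Ax)_a$ by more than $\eta/2$. This total never exceeds $3M$, and a leak lowers it by at most $3M\eta$. So there are at most $6M/\eta+6MS=O(MS)$ single pours. $\square$

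If the data are dyadic rationals, the computation can be carried out exactly. A leak or a parallel pour adds $O(\log(1/\eta))$ fractional bits to $x_j$, and a single pour adds a fixed power of two. Tolls are polynomials of degree $2q-1$ in the row sums, and prices are sums of the terms $\eta\mu\pi_a$. Tolls and prices affect $x$ only through sign tests. So all numbers have length polynomial in $T$, $1/\sigma$, $\log n$ and the length of the longest input number.

## 4. FROM LEAKY WATERFILL TO GLOBAL FAIRNESS

The proofs of Theorems 1.1 and 1.2 consist of the following steps.

(1) We apply the dynamic to a program in which each commodity chooses paths and rates (Section 4.1).

(2) We show that the resulting edge prices certify fairness (Section 4.2).

(3) We derive Theorem 1.2 from a certificate of moderate strength (Section 4.3).

(4) We round a stronger certificate to an exactly fair flow (Section 4.4).

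### 4.1. The Algorithm

The parameters are $0<\epsilon\le1/2$ and a power of two $K\ge2$. Choose powers of two $\sigma\in(\epsilon/32,\epsilon/16]$ and $t_0\in(1/(2k),1/k]$. Define *rates* $t_h=t_0(1+\sigma)^h$ for $0\le h\le R$, where $R$ is the least integer with $t_{R-1}>2mU$. Then $R=\Theta(\epsilon^{-1}\log(2mkU))$.

Let $g$ be the continuous function on $[t_0,t_R]$ that has slope $-K^{-h}$ on $[t_h,t_{h+1}]$ and satisfies $g(t_R)=0$. It is convex and nonnegative.

The program has a variable $x_{p,h}\ge0$ for each path and rate. It represents the fraction of time for which the owner of $p$ sends along $p$ at rate $t_h$. There is also a slack variable $s_e\ge0$ for each edge. We minimize $\sum_{p,h}g(t_h)x_{p,h}$ subject to

$$\sum_{p\ni e}\sum_ht_hx_{p,h}+s_e=c_e\quad\text{for each edge }e,\qquad\sum_{p\in P_i}\sum_hx_{p,h}=1\quad\text{for each commodity }i. \tag{5}$$

There are $M=m+k$ rows. In the starting point, each commodity uses one path at rate $t_0$, and the slack variables take up the remaining capacity. This is possible because $kt_0\le1\le c_e$. Its cost is at most $\Gamma=kt_R$. We run Leaky Waterfill with

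$$\zeta=\gamma/\Gamma,\qquad\text{where }\ \gamma=\sigma t_0K^{-R-1}/4 .$$

Thus

$$T=O(R\log K)=O(\epsilon^{-1}\log(2mkU)\log K). \tag{6}$$

The algorithm outputs the flow that sends $(1-\sigma)\sum_ht_hx_{p,h}$ along each path $p$.

In the distributed version we use parallel pours. Each edge maintains its row and its slack variable. Each commodity maintains its row and its variables $x_{p,h}$.

In the sequential version we use single pours and store only nonzero variables. Write $\bar y=y+\mu\pi$, in the units of (5). The variable $s_e$ is cheap exactly when $\bar y_e<0$. For $p\in P_i$, the variable $x_{p,h}$ is cheap exactly when

$$g(t_h)+t_h\sum_{e\in p}\bar y_e+\bar y_i<0 .$$

Each Fill first pours into slack variables until none is cheap. The lengths $\bar y_e$ then stay nonnegative for the rest of the Fill. The commodities are treated in turn. One shortest path request and a scan of the rates either find a cheap variable of the current commodity or show that it has none. By Lemma 3.2, there are $O(MS)$ requests in total.

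### 4.2. Price Certificates

Given edge prices $y\ge0$, let $y(p)=\sum_{e\in p}y_e$. The *distance* of commodity $i$ is $d_i=\min_{p\in P_i}y(p)$, and we write $d_{\min}=\min_id_i$. For a flow $F$ that is feasible for $c'$, define

$$\operatorname{gap}(F)=\sum_ey_e\big(c'_e-\ell_e(F)\big)+\sum_i\sum_{p\in P_i}f(p)\big(y(p)-d_i\big)=y\cdot c'-\sum_id_iv_i(F). \tag{7}$$

Every term of the middle expression is nonnegative.

LEMMA 4.1. *The algorithm yields capacities $c'$ with $(1-\epsilon)c\le c'\le c$, a flow $F$ that is feasible for $c'$, and edge prices $y\ge0$ with the following properties, where $v_i=v_i(F)$.*

*(a) For every $i$, we have $d_i>0$ and $v_i\ge1/(4k)$.*

*(b) If $v_j>(1+\epsilon)v_i$, then $d_j\le d_i/K$.*

*(c) $\operatorname{gap}(F)\le d_{\min}/K$.*

PROOF. We first consider the flow $F^\circ$ before scaling, given by $f^\circ(p)=\sum_ht_hx_{p,h}$. Let $v_i^\circ$ be its values. Let $c_e^\circ$ and $w_i$ be the left-hand sides of (5) at termination. By Theorem 3.1, $|c^\circ_e-c_e|\le\sigma c_e$ and $|w_i-1|\le\sigma$.

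Let $y_e$ and $y_i$ be the final prices of the rows of (5). The reduced cost of $s_e$ is $y_e$, so $y_e\ge0$. Define $\varphi_i(t)=g(t)+d_it$. This function is convex, and its minimum $\varphi_i^*$ on $[t_0,t_R]$ is attained at one of the rates. For $p\in P_i$, the reduced cost of $x_{p,h}$ is

$$t_h\big(y(p)-d_i\big)+\big(\varphi_i(t_h)-\varphi_i^*\big)+\big(\varphi_i^*+y_i\big).$$

The first two terms are nonnegative by definition. The third is nonnegative because it is the smallest reduced cost among the variables of commodity $i$. Since $r\cdot x\le\gamma$, we obtain

$$\sum_ey_es_e+\sum_i\sum_{p\in P_i}f^\circ(p)\big(y(p)-d_i\big)\le\gamma \tag{8}$$

and, for each $i$,

$$\sum_{p\in P_i}\sum_hx_{p,h}\big(\varphi_i(t_h)-\varphi_i^*\big)\le\gamma .$$

Let $\tau_i=v^\circ_i/w_i$ be the mean rate of commodity $i$. Jensen's inequality gives

$$\varphi_i(\tau_i)-\varphi_i^*\le\gamma/w_i\le2\gamma=\sigma t_0K^{-R-1}/2. \tag{9}$$

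We have $t_0\le\tau_i\le\frac{1+\sigma}{1-\sigma}mU\le2mU$. So there is an index $h=h_i\le R-2$ with $t_h\le\tau_i<t_{h+1}$.

The interval $[\tau_i,t_{h+2}]$ has length at least $\sigma t_0$, and on it the slope of $\varphi_i$ is at most $d_i-K^{-h-1}$. By (9), $K^{-h-1}-d_i\le K^{-R-1}/2$. Therefore

$$d_i\ge K^{-h_i-2}\ge K^{-R}. \tag{10}$$

If $h\ge1$, the interval $[t_{h-1},\tau_i]$ also has length at least $\sigma t_0$, and on it the slope is at least $d_i-K^{-h+1}$. By (9), $d_i-K^{-h+1}\le K^{-R-1}/2$. Therefore

$$d_i\le K^{-h_i+2}\qquad\text{if }h_i\ge1. \tag{11}$$

Now let $F=(1-\sigma)F^\circ$ and $c'=(1-\sigma)c^\circ$. Then $F$ is feasible for $c'$, and $(1-\epsilon)c\le(1-\sigma)^2c\le c'\le c$.

Part (a) follows from (10) and $v_i\ge(1-\sigma)^2t_0$. Part (c) follows from (8) and (10), since $\operatorname{gap}(F)\le\gamma\le K^{-R-1}$.

For (b), note that $(1+\sigma)^6/(1-\sigma)\le e^{8\sigma}\le1+\epsilon$. So $v_j>(1+\epsilon)v_i$ implies $\tau_j>(1+\sigma)^5\tau_i$, and hence $h_j\ge h_i+5$. By (11) and (10), $d_j\le K^{-h_i-3}\le d_i/K$. $\square$

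The distances can differ by a factor of roughly $K^R$, and part (c) requires a gap below the smallest of them. This is why we need the polylogarithmic dependence on $1/\zeta$ established in Section 3.

### 4.3. Approximate Fairness

PROOF OF THEOREM 1.2. Let $K$ be the least power of two that is at least $8kmU/\delta$, and take $F$, $c'$ and $y$ from Lemma 4.1. Fix a commodity $i$. Let $F'$ be feasible for $c'$, with values $v'_j$, and suppose that $v'_j\ge v_j$ whenever $v_j\le(1+\epsilon)v_i$. By (7),

$$\sum_jd_j(v'_j-v_j)=\operatorname{gap}(F)-\operatorname{gap}(F')\le d_i/K .$$

A commodity $j$ that loses has $d_j\le d_i/K$ by Lemma 4.1(b). The total loss is at most $\sum_jv_j\le mU$. Hence $d_i(v'_i-v_i)\le d_i(1+mU)/K$, and

$$v'_i-v_i\le\frac{2mU}{K}\le\frac{\delta}{4k}\le\delta v_i .$$

So $F$ has no $(\epsilon,\delta)$-improvement under $c'$.

For listed paths we have $R=O(L/\epsilon)$, and (6) gives $T=O(L^2/\epsilon)$. Also $Z=O(NR)$ and $n\le N(R+2)$, so $\log M$ and $\log n$ are $O(L)$. Lemma 3.2 gives the bounds on rounds and operations. The data of (5) are dyadic and have $(L/\epsilon)^{O(1)}$ bits, so the bound on the lengths of the numbers follows from Section 3.4. The bound on shortest path requests is $O(MS)$, with $T$ as in (6). $\square$

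### 4.4. Exact Fairness

To remove the two tolerances, we discard flow on paths that are not almost shortest, and we equalize commodities whose distances are comparable. If an improving direction remains, then there is one whose size is bounded in terms of determinants. The prices rule out such a direction.

PROOF OF THEOREM 1.1. Let $\epsilon'=\epsilon/4$ and $W=(M+1)!$. Let $K$ be the least power of two that is at least $16km(2W)^k/\epsilon'$. Apply Lemma 4.1 with $\epsilon'$ and $K$, and set

$$\theta=\frac{d_{\min}}{8mW}.$$

Call a path $p\in P_i$ *long* if $y(p)-d_i>\theta$. Call an edge *priced* if $y_e>\theta$.

*Removing long paths.* By (7) and Lemma 4.1(c), the total flow on long paths plus the total unused capacity $c'_e-\ell_e(F)$ of priced edges is at most

$$\frac{d_{\min}}{K\theta}=\frac{8mW}{K}\le\frac{\epsilon'}{4k}.$$

Delete all flow on long paths. By Lemma 4.1(a), the new values satisfy $(1-\epsilon')v_i\le\tilde v_i\le v_i$. Each priced edge still has load at least $c'_e-\epsilon'/(4k)\ge(1-2\epsilon')c_e$.

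*Equalizing values.* Number the commodities so that $d_1\ge\dots\ge d_k$. Cut this sequence into *classes*, starting a new class at $j$ whenever $d_j\le d_{j-1}/(2W)$. Define

$$\hat v_i=\min\{\tilde v_j: j\text{ is in the class of }i\text{ or in a later class}\}.$$

Each $j$ in this minimum has $d_j\le(2W)^{k-1}d_i<Kd_i$. Lemma 4.1(b), with the roles of $i$ and $j$ exchanged, then gives $v_i\le(1+\epsilon')v_j$. Hence

$$\tilde v_i\ge\hat v_i\ge\frac{1-\epsilon'}{1+\epsilon'}\,v_i\ge(1-2\epsilon')\tilde v_i .$$

Scale the flow of each commodity $i$ down to value $\hat v_i$, and call the result $\hat F$. Put $\hat c_e=\ell_e(\hat F)$ on priced edges, and $\hat c_e=c_e$ on the others. Then $\hat F$ is feasible for $\hat c$, and $c\ge\hat c\ge(1-2\epsilon')^2c\ge(1-\epsilon)c$.

The values $\hat v_i$ are constant on each class and do not decrease from one class to the next. Therefore

$$\hat v_j>\hat v_i\quad\Longrightarrow\quad d_j\le d_i/(2W). \tag{12}$$

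*The flow $\hat F$ is GMMF for $\hat c$.* Suppose that $(i,F')$ is a $(0,0)$-improvement. The vector $z=(F'-\hat F)/(v_i(F')-\hat v_i)$, indexed by paths, satisfies $z_p\ge0$ on long paths. It also satisfies

$$\sum_{p\ni e}z_p\le0\ \text{ for priced }e,\qquad\sum_{p\in P_i}z_p=1,\qquad\sum_{p\in P_j}z_p\ge0\ \text{ for }j\ne i\text{ with }\hat v_j\le\hat v_i. \tag{13}$$

Put this system in standard form by splitting the unrestricted variables and adding slack variables. It then has at most $M$ equations, with coefficients and right-hand sides in $\{0,\pm1\}$. A basic feasible solution has at most $M$ nonzero entries, and by Cramer's rule each is at most $M!$. So we may replace $z$ by a solution of (13), still nonnegative on long paths, with $\|z\|_1\le W$.

Let $X=\sum_jd_j\sum_{p\in P_j}z_p$. By (12) and (13),

$$X\ge d_i-\frac{d_i}{2W}\,W=\frac{d_i}{2}.$$

On the other hand,

$$X=\sum_ey_e\sum_{p\ni e}z_p-\sum_j\sum_{p\in P_j}z_p\big(y(p)-d_j\big).$$

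Priced edges and long paths make nonpositive contributions to this expression. The other edges contribute at most $m\theta W$, and the other paths at most $\theta W$. Thus $X\le2m\theta W=d_{\min}/4$, a contradiction.

*Running time.* We have $\log K=O(kM\log M+\log(1/\epsilon))$. By (6), the $O(MS)$ shortest path requests are within the stated bound. All numbers have polynomial length by Section 3.4. The rounding needs $k$ more requests to find the distances, one sort, and a pass over the polynomially many paths that carry flow. System (13) is used only in the analysis. $\square$

## 5. LOWER BOUNDS

In this section we describe a path by listing its relevant edges. Consecutive edges are joined by private connecting edges of sufficiently large capacity. We allow rational capacities, which can be scaled to integers.

### 5.1. Approximating Individual Values

Consider a network with positive demands $b_i$ that sum to 1, and an integer $\Lambda\ge1$. The *$\Lambda$-bit feasibility problem* is to distinguish two cases. In the first, all demands can be routed. In the second, every feasible flow with $v_i\le b_i$ for all $i$ has total value at most $1-2^{-\Lambda}$.

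For a suitable $\Lambda$ polynomial in the input size, this is exact multicommodity flow feasibility. Linear programming reduces to that problem [Itai 1978], even in nearly linear time [Ding et al. 2022].

THEOREM 5.1. *Let $\rho\ge1$ be an integer. The $\Lambda$-bit feasibility problem reduces to estimating the GMMF value of one commodity within a factor $\rho$. The reduction adds $O(k+\rho^2\Lambda)$ edges and $O(\rho^2\Lambda)$ single-path commodities.*

PROOF. Append a private edge of capacity $b_i$ to all paths of commodity $i$, and take a GMMF flow of this capped network. Let $D_0$ be 1 minus its total value. Then $D_0=0$ in the first case, and $D_0\ge2^{-\Lambda}$ in the second.

Let $B_0$ be the set of original commodities, and let $n_0=1$. Let $t=4(\Lambda+2)$. Put $\nu_l=2$ for $l\le\Lambda$, and $\nu_{\Lambda+1}=\rho^2t$. For $l=1,\dots,\Lambda+1$, add the following.

- A commodity $a_l$. It has a private edge of capacity $4l+1$, and it shares an edge of capacity $n_{l-1}+4l$ with all paths of $B_{l-1}$.
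- A group $B_l$ of $\nu_l$ commodities. Each shares a separate edge of capacity $8l+3$ with $a_l$. Put $n_l=\nu_l(4l+3)$.

Finally add $a_{\Lambda+2}$ in the same way, but without the private edge.

Keep the flow of the original commodities, and define $D_l=\nu_l\min(1,D_{l-1})$. For $l\le\Lambda+1$, give $a_l$ the value $4l+\min(1,D_{l-1})$, and give each member of $B_l$ the value $4l+3-\min(1,D_{l-1})$. Give $a_{\Lambda+2}$ the value $t+D_{\Lambda+1}$. The total value of $B_l$ is $n_l-D_l$, so this flow is feasible.

Each new commodity has a saturated edge whose other users, if any, are smaller and have no path that avoids it. Hence no new commodity has a $(0,0)$-improvement. An improvement for an original commodity would restrict to an improvement in the capped network. So the flow is GMMF.

In the first case the value of $a_{\Lambda+2}$ is $t$. In the second case $D_\Lambda\ge1$, so its value is $(1+\rho^2)t$. An estimate within a factor $\rho$ separates the two. $\square$

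### 5.2. The Number of Rounds

THEOREM 5.2. *Let $0<\epsilon,\delta\le1/20$. In the worst case, a deterministic distributed algorithm needs $\Omega(1/\epsilon)$ rounds to find an $(\epsilon,\delta)$-GMMF flow. It needs $\Omega(m)$ rounds to find a flow that is GMMF for some capacities between $(1-\epsilon)c$ and $c$.*

PROOF. For the first statement let $\omega=\epsilon$ and $n=\lfloor1/(10\epsilon)\rfloor$. For the second let $\omega=0$ and take any $n\ge2$. In both cases $(1+\omega)^n\le9/8$, and the output has no $(\omega,1/20)$-improvement under some capacities $c'\ge0.95c$.

The network has $n$ layers, each with two commodities and two edges. Each commodity has a *home path* through its own edge of its layer. A commodity in layer $l<n$ also has a *detour* through both edges of layer $l+1$. The edges of layer 1 have capacity $\kappa\in\{1,1/4\}$. The other layer edges have capacity 1, and the connecting edges have capacity 2.

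If $\kappa=1$, then every value is at least $0.9$. Otherwise, sending $0.95$ along every home path would be an improvement.

Now let $\kappa=1/4$, and suppose that both values in layer $n$ are at least $0.9$. Put $\lambda_l=0.9(1+\omega)^{l-n}\ge0.8$. We show by downward induction that both values in layer $l$ are at least $\lambda_l$, and that the detours of layer $l$ carry at most $0.4$ in total. This holds for $l=n$.

Assume it for $l+1$. The home paths of layer $l+1$ then carry at least $0.4$ each and at least $1.2$ together. Adding the capacity constraints of the two edges of that layer shows that the detours of layer $l$ carry at most $0.4$. Suppose that a commodity $i$ of layer $l$ has value below $\lambda_l$. Both commodities of layer $l+1$ are then more than $1+\omega$ times as large as $i$. Removing $0.4$ from both their home paths and adding $0.4$ to the detour of $i$ is an improvement, which is impossible. This completes the induction.

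It follows that each home path of layer 1 carries at least $0.4>\kappa$, a contradiction. Hence the output in layer $n$ must depend on $\kappa$. The two networks have the same global parameters, and information advances by one layer per round. So at least $n-1$ rounds are needed. Since $m=\Theta(n)$, both statements follow. $\square$
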